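# A SHORT CONVERGENCE PROOF FOR CHEPURNOJ'S STOCHASTIC OPTIMIZATION METHOD

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This note gives a short proof of the almost sure convergence theorem for Chepurnoj's direct monotone method. The objective is a finite convex expectation with bounded level sets, and the stochastic subgradients are bounded along the trajectory. Two variance bounds, which the original paper uses without listing them, are made explicit, and examples show that neither can be omitted. The proof treats the algorithm as an inexact proximal point method and rests on one maximal inequality.

## A SHORT CONVERGENCE PROOF FOR CHEPURNOJ'S STOCHASTIC OPTIMIZATION METHOD

We study the problem

$$\min_{x\in E^n}F(x),\qquad F(x)=Ef(x,\omega), \qquad (*)$$

where $F$ is convex, possibly nondifferentiable, and accessible only through random observations.

Stochastic quasigradient methods [1] move after every observation. The method of Chepurnoj [2] instead holds the current point $x_p$ fixed and averages stochastic subgradients taken at trial points. It moves when sampled function values indicate a sufficient decrease. Theorem 1 of [2] asserts its convergence.

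The proof in [2], the only one we know, treats finite and infinite sequences $\{x_p\}$ separately. It combines a recursion for the norm of the averaged subgradient, upper semicontinuity of the subdifferential, and eventual monotonicity of $F(x_p)$. Such norm recursions are still used for related inner loops [3]. The proof below needs neither the division into cases nor these three arguments.

The idea is as follows. While $x_p$ and the step multiplier $r$ are fixed, the trial points are the iterates of a stochastic subgradient method for

$$F(y)+\|y-x_p\|^2/(2r).$$

They converge to the minimizer of this function, the proximal point. The prescribed waiting time is so long that, eventually, every point eligible for acceptance is close to the proximal point. The function estimates are therefore needed only to show that each internal loop stops.

The ingredients are known. The inexact proximal point method goes back to Rockafellar [4], and proximal points are computed by stochastic subgradient steps in [5, 6]. The closest work is that of Liang, Guigues and Monteiro [7]. They interpret averaging around a fixed centre as an inexact proximal step, with a constant averaging weight, other stopping rules and bounds in expectation. See also [8] for the duality behind such averaging. Statement 1 below is an inequality of Hájek–Rényi type [9], obtained from the usual mean square estimate [10] and the supermartingale device of [11]. Our contribution is to apply these ideas to the algorithm of [2].

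We use the following notation and conventions.

- $F^*$ is the minimum of $F$, and $X^*=\{x:0\in\partial F(x)\}$ is the set of minimizers.
- A *draw* at $x$ is a random vector $\xi$ whose conditional mean $g$, given everything observed before, belongs to $\partial F(x)$. We write $\operatorname{Var}\xi$ for the conditional mean of $\|\xi-g\|^2$.
- Each newly generated point $x$ has its own sequence of observations $f(x,\omega^1),f(x,\omega^2),\dots$, where the $\omega^j$ are fresh independent copies of $\omega$. The mean of the first $k$ observations is $\hat F^k(x)$.
- $r_i$ are step multipliers, $\epsilon_i$ are thresholds, $t_m$ are waiting times, and $\Pi^{(1)}_m,\Pi^{(2)}_m$ are minimal sample sizes.

### DESCRIPTION OF ALGORITHM 1

Choose $x_0$ and put $i=p=0$.

**Step 0** Put $s=0$, draw $\xi^0$ at $x_p$, and put $e^0=\xi^0$.

**Step 1** Put $x^{s+1}=x_p-r_ie^s$, draw $\xi^{s+1}$ at $x^{s+1}$, and put

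$$e^{s+1}=e^s+\frac{\xi^{s+1}-e^s}{s+1}.$$

**Step 2** If $s+1\le t_{i+p}$, increase $s$ by one and return to Step 1.

**Step 3** If $\|e^{s+1}\|\le\epsilon_i$, increase $i$ by one and return to Step 0.

**Step 4** With sample sizes $k\ge\Pi^{(1)}_{i+s+p}$ and $l\ge\Pi^{(2)}_{i+s+p}$, test whether

$$\hat F^k(x^{s+1})\le\hat F^l(x_p)-\tfrac14\gamma r_i\epsilon_i^2 .$$

If so, put $x_{p+1}=x^{s+1}$, increase $p$ by one and return to Step 0. If not, increase $s$ by one and return to Step 1.

Our Step 4 combines Steps 4–9 of [2]. Evident misprints in those steps, and the misprint $\sum\nu_m>\infty$ in the theorem, have been corrected.

### THEOREM 1

*Let $F$ be finite and convex on $E^n$ with bounded level sets, and let the variance of $f(x,\omega)$ be bounded on every bounded set of points $x$. Let $0<\gamma<1$. For $j=1,2$, let the positive sequences $r_i,\epsilon_i,\delta_m,\delta_m^{(j)}$ tend to zero, let the positive sequences $\nu_m,\nu_m^{(j)}$ be summable, and put*

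$$t_m=\frac1{\delta_m^2\nu_m},\qquad \Pi_m^{(j)}=\frac1{(\delta_m^{(j)})^2\nu_m^{(j)}}.$$

*Consider the trajectories for which there is a constant $C<\infty$, possibly depending on the trajectory, such that all draws satisfy*

$$\|\xi\|\le C,\qquad \operatorname{Var}\xi\le C^2. \qquad (1)$$

*For almost every such trajectory, either $\{x_p\}$ is finite and its last point lies in $X^*$, or $\{x_p\}$ is infinite, $F(x_p)\to F^*$, and all its limit points lie in $X^*$.*

The two variance bounds are not listed in [2], but its probability estimates depend on them, and Remark 2 shows that the assertion is false if either is omitted. When $C$ is nonrandom, the second inequality in (1) follows from the first. The further condition $\delta^{(1)}_{i+s+p}+\delta^{(2)}_{i+s+p}\le\frac14\gamma r_i\epsilon_i^2$ of [2] is not needed.

**PROOF** Call the work between two visits to Step 0 a *run*. A run is *null* if it ends at Step 3, and is a *move* if it ends at Step 4. In either case exactly one of $i,p$ increases by one, so $m=i+p$ numbers the runs. When we discuss run $m$, the letters $i,p$ denote their values in that run. Put

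$$z_m=x_p,\qquad y_m=\arg\min_y\Big\{F(y)+\frac{\|y-z_m\|^2}{2r_i}\Big\},\qquad v_m=\frac{z_m-y_m}{r_i}.$$

The optimality condition for $y_m$ is $v_m\in\partial F(y_m)$. The subgradient inequality and Step 1 therefore give

$$F(y_m)\le F(z_m)-r_i\|v_m\|^2,\qquad x^{s+1}-y_m=-r_i(e^s-v_m). \qquad (2)$$

We first make the bounds nonrandom. It suffices to treat each integer $C$ separately. Take $L>C$ and halt the algorithm just before the first draw with $\|g\|>L$ or $\operatorname{Var}\xi>C^2$. Both quantities are known before the draw. If a trajectory satisfying (1) is halted, the draw in question has $\operatorname{Var}\xi\le C^2$ and $\|\xi-g\|>L-C$. By Chebyshev's inequality this has probability at most $C^2/(L-C)^2$, which tends to zero as $L\to\infty$.

It is thus enough to prove the assertion for almost every trajectory that is never halted. From now on the halting rule is in force, so every draw has $\|g\|\le L$ and $\operatorname{Var}\xi\le L^2$.

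**STATEMENT 1** *Let $S_0=0$ and $S_s=\eta_1+\dots+\eta_s$, where the random vectors $\eta_s$ are adapted to a filtration $\{\mathcal B_s\}_{s\ge0}$. Suppose that, for a constant $K$ and all $s\ge0$,*

$$E(\|\eta_{s+1}\|^2\mid\mathcal B_s)\le K,\qquad \big(S_s,\,E(\eta_{s+1}\mid\mathcal B_s)\big)\le0 .$$

*Then, for every integer $t\ge1$ and every $\delta>0$,*

$$P\Big\{\sup_{s\ge t}\|S_s\|/s>\delta\Big\}\le\frac{2K}{t\delta^2}.$$

*In particular, $S_s/s\to0$ almost surely.*

Expanding the square gives $E(\|S_{s+1}\|^2\mid\mathcal B_s)\le\|S_s\|^2+K$, and so $E\|S_t\|^2\le Kt$. Since $(s+1)^{-2}+(s+1)^{-1}\le s^{-1}$, the sequence

$$W_s=\|S_s\|^2/s^2+K/s,\qquad s\ge1,$$

is a nonnegative supermartingale, and $EW_t\le2K/t$. Ville's inequality [12] states that any nonnegative supermartingale satisfies $P\{\sup_{s\ge t}W_s\ge a\}\le EW_t/a$ for $a>0$. Take $a=\delta^2$. Letting $t\to\infty$ gives the last assertion.

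**STATEMENT 2** *Almost surely, $e^s\to v_m$ in any run $m$ with infinitely many iterations. Moreover, almost surely, for all large $m$ the directions computed in run $m$ satisfy*

$$\|e^s-v_m\|\le\delta_m\quad\text{whenever } s\ge\lfloor t_m\rfloor. \qquad (3)$$

Fix $m$. Put $\eta_{s+1}=\xi^{s+1}-v_m$ if $\xi^{s+1}$ is drawn in run $m$, and $\eta_{s+1}=0$ otherwise. Let $\mathcal B_s$ be the history just before this draw, or the entire history if the draw never takes place. By Step 1, $S_s=s(e^s-v_m)$ whenever $e^s$ is computed.

Suppose $\xi^{s+1}$ is drawn, and write $g^j$ for the conditional mean of $\xi^j$. By (2) and the monotonicity of $\partial F$,

$$(S_s,\,g^{s+1}-v_m)=-\frac{s}{r_i}\,(x^{s+1}-y_m,\;g^{s+1}-v_m)\le0 .$$

Monotonicity at the points $z_m,y_m$ gives $(g^0-v_m,v_m)\ge0$, whence $\|v_m\|\le\|g^0\|\le L$. Statement 1 therefore applies with $K=L^2+(2L)^2=5L^2$, and this proves the first assertion.

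For large $m$ we have $\lfloor t_m\rfloor\ge t_m/2\ge1$. Hence (3) fails with probability at most $4K/(t_m\delta_m^2)=4K\nu_m$. The Borel–Cantelli lemma proves the second assertion.

**STATEMENT 3** *Almost surely, no run has infinitely many iterations.*

Fix $m$ and an integer $R$, and let $\sigma_R^2$ bound the variance of $f(x,\omega)$ for $\|x\|\le R$. Apply Statement 1 to the centred observations at the trial point $x^{s+1}$ of run $m$, replacing them by zeros if that point is not generated or has norm greater than $R$. The event

$$\|x^{s+1}\|\le R,\qquad |\hat F^k(x^{s+1})-F(x^{s+1})|>\delta^{(1)}_{m+s}\ \text{ for some }k\ge\Pi^{(1)}_{m+s}$$

then has probability at most $2\sigma_R^2\nu^{(1)}_{m+s}$. This is summable in $s$, and there are countably many pairs $(m,R)$. So, almost surely, the estimation errors at the trial points tend to zero in any infinite run whose trial points are bounded.

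The error at $z_m$ also tends to zero, by the strong law of large numbers, because $l\ge\Pi^{(2)}_{m+s}\to\infty$. (If the observations at $z_m$ are renewed for each test, use the preceding argument with superscript 2.)

Now suppose run $m$ is infinite. By Statement 2 and (2), $e^s\to v_m$ and $x^s\to y_m$. Since Step 3 never ends the run, $\|v_m\|\ge\epsilon_i$. By the continuity of $F$ and (2),

$$\hat F^k(x^{s+1})-\hat F^l(z_m)\ \longrightarrow\ F(y_m)-F(z_m)\le-r_i\epsilon_i^2<-\tfrac14\gamma r_i\epsilon_i^2 .$$

Thus the test in Step 4 eventually succeeds, a contradiction.

**STATEMENT 4** *On a trajectory that is never halted and has the properties in Statements 2 and 3, $F(z_m)\to F^*$.*

On such a trajectory all runs take place and end. A run can end only when $s+1>t_m$, that is, when $s\ge\lfloor t_m\rfloor$. For large $m$, Step 3 together with (2) and (3) gives

$$\begin{aligned}
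&\text{null run:}&&\|v_m\|\le\epsilon_i+\delta_m,&&\|z_{m+1}-y_m\|=r_i\|v_m\|;\\
&\text{move:}&&\|v_m\|\ge\epsilon_i-\delta_m,&&\|z_{m+1}-y_m\|\le r_i\delta_m .
\end{aligned}\qquad (4)$$

The mean of the first draw of run $m+1$ is a subgradient at $z_{m+1}$ of norm at most $L$. Hence

$$F(z_{m+1})\le F(y_m)+L\|z_{m+1}-y_m\|. \qquad (5)$$

For a move with large $m$, (2), (4) and (5) yield

$$F(z_{m+1})\le F(z_m)-r_i\big(\|v_m\|^2-L\delta_m\big). \qquad (6)$$

If $i$ were eventually constant, all late runs would be moves. By (4) and (6), each would lower $F$ by at least $r_i\epsilon_i^2/2$, which is impossible because $F\ge F^*>-\infty$. So there are infinitely many null runs, and $i\to\infty$.

Let $M=\{m:F(z_{m+1})\ge F(z_m)\}$. This set contains all null runs and is therefore infinite. By (4) and (6), for large $m\in M$,

$$\|v_m\|\le\max\{\epsilon_i+\delta_m,\ \sqrt{L\delta_m}\},$$

so $v_m\to0$ along $M$.

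To pass to function values, take $x^*\in X^*$ and let $D$ be the diameter of $\{F\le F^*+1\}$. Put $\Delta=F(y_m)-F^*$ and $\lambda=\max\{1,\Delta\}$. By convexity this level set contains $x^*+(y_m-x^*)/\lambda$. Hence $\Delta\le(v_m,y_m-x^*)\le\lambda D\|v_m\|$, that is,

$$\min\{1,\,F(y_m)-F^*\}\le D\|v_m\|.$$

Thus $F(y_m)\to F^*$ along $M$. By (4) and (5), also $F(z_{m+1})\to F^*$ along $M$.

Runs outside $M$ lower $F$. So $F^*\le F(z_{m+1})\le F(z_{m'+1})$, where $m'$ is the largest element of $M$ not exceeding $m$. Since $m'\to\infty$, Statement 4 follows.

The sequence $\{z_m\}$ is $\{x_p\}$ with repetitions. If $\{x_p\}$ has a last point, the value of $F$ there is therefore $F^*$. Otherwise $F(x_p)\to F^*$, and by continuity every limit point lies in $X^*$. Theorem 1 is proved. ∎

**REMARK 1** The proof in [2] passes through eventual monotonicity of $F(x_p)$, for which it needs accurate estimates at all late successful tests. Many tests can share one value of $i+s+p$, so the summability of $\nu^{(j)}$ does not directly give a union bound over them. The proof above sums these probabilities only within a single run. Eventual monotonicity is not part of Theorem 1, and we neither use nor claim it. We do not treat the biased variant, Algorithm 2 of [2].

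**REMARK 2** Neither variance bound can be omitted. In both examples $F(x)=x^2/2$ on the line and $x_0=1$.

(a) Let function values be exact. Let the $j$-th draw of the whole process, $j\ge1$, equal $4^jF'(x)$ with probability $4^{-j}$ and zero otherwise. With probability at least $2/3$ all draws vanish. They are then bounded, every run is null, and the last point is $x_0\notin X^*$.

(b) Let gradients be exact, $r_0=1/2$, $\epsilon_0=1/4$, and $k=\lceil\Pi^{(1)}_{i+s+p}\rceil$. In run 0,

$$e^{s+1}-\tfrac23=\Big(1-\frac{3}{2(s+1)}\Big)\big(e^s-\tfrac23\big).$$

Hence $e^s\ge1/2$, and the trial points are distinct, nonrandom and lie in $[1/2,3/4]$. Let $f(x^{s+1},\omega)$ equal $1$ except on an event of probability $q_s>0$, where its value is chosen to give the mean $F(x^{s+1})$. At all other points let $f=F$. If $\sum_s q_s\lceil\Pi^{(1)}_s\rceil<1$, then with positive probability every test fails, and again the last point is $x_0\notin X^*$.
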